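# Correlated Reporting Noise in Quantized-but-uncoded Distributed Detection (QDD): A Sharp 3 dB Bound for the High-SNR Neyman–Pearson Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Quantized-but-uncoded Distributed Detection (QDD), sensors choose the real values they report, so they can adapt to correlation among the reporting channels. We ask how much correlation can still cost an optimal design, compared with independent noise of the same variances. We assume conditionally independent observations, Gaussian reporting noise with known covariance, and an average energy constraint at each sensor. The number of sensors is fixed while the sensing and reporting signal-to-noise ratios (SNRs) grow together. Under the Neyman–Pearson criterion, multiplying the energies by $g\in[1,2]$ guarantees the fraction $(2+g)/4$ of the independent-noise error exponent, and no larger fraction holds for all networks. Thus correlation costs at most a quarter of the exponent, or at most 3 dB. Under the Bayesian criterion with Gaussian sensing, the quarter is again sharp, and the worst-case energy cost lies between 3 dB and about 3.8 dB. We also determine which sign patterns of correlation can cause a loss. For two binary sensors with free polarity, correlation never increases the Bayes' error at any SNR.

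**Index Terms:** Distributed detection, correlated channels, error exponent, sensor polarity, Voronoi cell.

## I. Introduction

Consider $N$ sensors that help a fusion center (FC) decide between $H_0$ and $H_1$, with priors $\pi_0,\pi_1>0$. The observations $X_1,\dots,X_N$ are independent under each hypothesis. Sensor $k$ sends a real number $Y_k=\gamma_k(X_k)$, and the FC receives $Z=Y+W$. The noise $W$ is independent of the observations and is zero-mean Gaussian, with a known positive definite covariance. We write $P_F$ and $P_M$ for the false alarm and miss probabilities at the FC, and $P_e=\pi_0P_F+\pi_1P_M$ for the Bayes' error.

Cao and Viswanathan [1] introduced QDD, in which $\gamma_k$ is a quantizer whose output values are optimized under an energy constraint. They proved that likelihood ratio quantizers (LRQs) are optimal among binary rules, even over dependent channels. This parallels the results for codeword reporting in [2], [3]. For two sensors, they found numerically that moderate channel correlation raises the Bayes' error, while strong correlation lowers it.

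This leads to the question studied here: *can correlation hurt a network whose reported values are chosen optimally, and if so, by how much?* A sensor can reverse its polarity, sending $-Y_k$ in place of $Y_k$, at no cost in energy. In effect, this changes the sign of every correlation involving its channel. However, there are only $N$ polarities to set against $N(N-1)/2$ correlations.

Error exponents of power-constrained networks were studied in [4], and with correlated observations in [5]. The closest general comparison we know is the "sign rule" of Hu, Zylberberg and Shea-Brown [6] for neural populations. For fixed signals, it says that noise correlations opposing the signal correlations increase the linear Fisher information and related measures. To our knowledge, the worst-case cost of channel correlation for optimized sensor rules has not been studied.

Our proofs use an idea from discrepancy theory. Building on Banaszczyk [7], Guo, Fang and Lu [8] obtained signs from the mean height of a symmetrized convex body. Karingula and Lovett [9] recast that argument as an induction on means. Lemmas 1 and 3 below adapt their method. We apply it to a lattice Voronoi cell built from the noise covariance, and this gives sharp constants for detection.

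The contributions are as follows.

1. We find the optimal high-SNR exponent over all sensor rules, for the Neyman–Pearson (NP) criterion and, with Gaussian sensing, for the Bayesian criterion.
2. For the NP exponent, we find the exact worst-case tradeoff between extra energy and lost exponent.
3. For the Bayesian exponent with Gaussian sensing, we find the exact worst-case loss at equal energy. We bound the energy factor that always removes the loss between $2$ and $12/5$, but do not determine it.
4. We characterize the sign patterns that can lower these exponents, and treat two binary sensors at every SNR.

Section II derives the exponents and Section III bounds the cost of correlation. Section IV treats specific cases and lists open questions. Section V concludes.

*Notation:* $x\circ y$ is the entrywise product, $x_+=\max(x,0)$, and $e_k$ is the $k$-th unit vector. A convex body is a compact convex set with nonempty interior. We write $|C|$ for volume and $\Pi_k$ for the projection that deletes coordinate $k$. A point has zero-dimensional volume $1$.

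## II. Error Exponents: Independent and Correlated Channels

### A. Scaling and Transmission Constraints

Let $X_k$ consist of $n$ i.i.d. samples with law $f_{kj}$ under $H_j$. Assume that the Kullback–Leibler divergence $a_k=D(f_{k0}\|f_{k1})$ is positive and finite. Let $W\sim\mathcal N(0,\Sigma/n)$, and let $n\to\infty$ with $N$ fixed.

*Gaussian sensing* means $f_{k0}=\mathcal N(-\mu,\sigma_k^2)$ and $f_{k1}=\mathcal N(\mu,\sigma_k^2)$ with $\mu>0$, so that $a_k=2\mu^2/\sigma_k^2$. The sample means then follow the model of [1], with all noise variances divided by $n$.

The rules $\gamma_k$ are arbitrary measurable functions, may depend on $n$, and satisfy
$$\pi_0\,\mathbb E[Y_k^2|H_0]+\pi_1\,\mathbb E[Y_k^2|H_1]\le E_k,\tag{1}$$
where $E_k>0$. Under the NP criterion, the priors serve only as the weights in (1).

Let $\mathcal E_{NP}$ be the supremum of $\liminf(-\frac1n\ln P_M)$ over sequences of systems with $P_F\to0$. Let $\mathcal E_B$ be the supremum of $\liminf(-\frac1n\ln P_e)$ over all sequences of systems.

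### B. Exponents of the Optimal System

Put $r_k^2=E_k/(\pi_0\pi_1)$ and $\|x\|^2=x^T\Sigma^{-1}x$. Define
$$J(v,d)=\sum_k a_k(1-d_k)^2+\tfrac12\|v\circ d\|^2,$$
$$F_2=\max_{|v_k|\le r_k}\ \min_{d\in\{0,1\}^N}J(v,d),\qquad F_3=\max_{|v_k|\le r_k}\ \min_{d\in\{-1,0,1\}^N}J(v,d).$$
Here $v_k$ is the signed gap between the values that sensor $k$ usually sends under the two hypotheses. The vector $d$ describes an error event. Sensors with $d_k\ne1$ are misled by their observations, and the channel noise masks the remaining gap $v\circ d$. Clearly $F_3\le F_2$.

***Theorem 1:*** $\mathcal E_{NP}=F_2$, and binary QDD with LRQs approaches this value. With Gaussian sensing, $\mathcal E_B=F_3/4$, and QDD with finitely many levels approaches this value.

*Proof:* Fix a small $\delta>0$. For achievability, also fix $v$ with $|v_k|<r_k$, and put $m_{k0}=-\pi_1v_k$ and $m_{k1}=\pi_0v_k$.

*NP achievability.* Let $L_k$ be the log-likelihood ratio of $H_0$ to $H_1$ at sensor $k$. The sensor sends $m_{k0}$ if $L_k\ge n(a_k-\delta)$, and $m_{k1}$ otherwise. The probability of sending $m_{k0}$ tends to $1$ under $H_0$ and is at most $e^{-n(a_k-\delta)}$ under $H_1$. The energy therefore tends to $\pi_0\pi_1v_k^2<E_k$.

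The FC decides $H_0$ when $\|Z-m_0\|\le\delta$, where $m_0=(m_{k0})_k$. Then $P_F\to0$. Conditioning on the transmitted vector $m_0+v\circ d$ and using a Gaussian tail bound gives
$$P_M\le\sum_{d\in\{0,1\}^N}\exp\Big(-n\sum_k(a_k-\delta)(1-d_k)-\frac n2\big(\|v\circ d\|-\delta\big)_+^2\Big).$$
Letting $\delta\to0$ and optimizing $v$ gives $\mathcal E_{NP}\ge F_2$.

*Bayesian achievability.* Quantize each sample mean into the outer cells $I_-=(-\infty,-\mu+\delta]$ and $I_+=[\mu-\delta,\infty)$, and finitely many inner intervals of length at most $\delta$. Report $m_{k0}$ on $I_-$ and $m_{k1}$ on $I_+$. Give each inner cell a fixed value at distance at least $M$ from all other values of that sensor, where $M^2=2F_3\max_k\Sigma_{kk}$. The inner cells have vanishing probability, so (1) holds for large $n$.

Let $I,I'$ range over $N$-tuples of cells, with transmitted vectors $m_I,m_{I'}$. The Bhattacharyya bound and the subadditivity of the square root give
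$$P_e\le\sum_{I,I'}\sqrt{P(I|H_1)P(I'|H_0)}\;e^{-n\|m_I-m_{I'}\|^2/8}.$$
Suppose that for some $k$ the cells $I_k,I'_k$ differ and one of them is inner. Since $\|x\|^2\ge x_k^2/\Sigma_{kk}$, the term is at most $e^{-nF_3/4}$.

In all other terms, each pair $(I_k,I_k')$ is $(I_+,I_-)$, a repeated cell, or $(I_-,I_+)$. Set $d_k=1,0,-1$ respectively, so that $m_I-m_{I'}=v\circ d$. By Gaussian tail bounds, sensor $k$ contributes at least $a_k(1-d_k)^2/4-O(\delta)$ to the exponent of the square root. For a repeated cell this uses $(\mu-x)^2+(\mu+x)^2\ge2\mu^2$. The term thus has exponent at least $J(v,d)/4-O(\delta)$, and $\mathcal E_B\ge F_3/4$ follows.

*A step common to both converses.* Take any rules satisfying (1). Let $X^0,X^1$ be independent observation vectors drawn under $H_0,H_1$, and put $V_k=\gamma_k(X_k^1)-\gamma_k(X_k^0)$. Since $\pi_0\pi_1(y_1-y_0)^2\le\pi_0y_0^2+\pi_1y_1^2$, we have $\mathbb EV_k^2\le r_k^2$. By Markov's inequality and independence, the event
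$$\Omega=\{V_k^2\le(1+\delta)r_k^2\ \text{ for all }k\}$$
has probability at least $p=(\delta/(1+\delta))^N$. On $\Omega$, some $d\in\{0,1\}^N$ has $J(V,d)\le(1+\delta)F_2$, and some $d\in\{-1,0,1\}^N$ has $J(V,d)\le(1+\delta)F_3$.

We now change measure. If $x$ is independent of $W$, an expectation is unchanged when we replace $W$ by $W+x$ and insert the weight $\exp(-nx^T\Sigma^{-1}W-n\|x\|^2/2)$. For bounded $x$, the term $x^T\Sigma^{-1}W$ tends to $0$ in probability.

*NP converse.* Fix $d\in\{0,1\}^N$. To bound $P_M$ from below, feed sensor $k$ with $X_k^1$ if $d_k=1$. If $d_k=0$, feed it with $X_k^0$ and insert the weight $e^{-L_k(X_k^0)}$. Shift the noise by $-V\circ d$.

The FC then receives $\gamma(X^0)+W$, whatever $d$ is, and decides $H_0$ with probability $1-P_F$. By the law of large numbers, the total weight on $\Omega$ is at least $e^{-n(J(V,d)+\delta)}$, outside an event of vanishing probability. Summing over $d$,
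$$2^NP_M\ge(p-P_F-o(1))\,e^{-n((1+\delta)F_2+\delta)}.$$

*Bayesian converse.* Let $X_k^*$ be further independent observations, each consisting of $n$ samples from $\mathcal N(0,\sigma_k^2)$. Fix $d\in\{-1,0,1\}^N$. For $d_k=1,0,-1$, feed sensor $k$ with $X_k^1,X_k^*,X_k^0$ respectively when computing $P_M$, and with $X_k^0,X_k^*,X_k^1$ when computing $P_F$. Each substitution has a weight whose exponent tends in probability to $a_k(1-d_k)^2/4$.

The two transmitted vectors differ by $V\circ d$. Shift the noise in each computation to move them to their midpoint. The FC then receives the same vector in both, so it errs in one of them. Summing over $d$,
$$3^N(P_F+P_M)\ge(p-o(1))\,e^{-n((1+\delta)F_3/4+\delta)}.$$
Letting $\delta\to0$ completes both converses. $\square$

Let $\Delta$ be the diagonal part of $\Sigma$, and put
$$b_k=\frac{r_k^2}{2\Sigma_{kk}},\qquad c_k=\min(a_k,b_k).$$
For independent noise with covariance $\Delta/n$, the optimization separates over the sensors and gives
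$$F_2=F_3=\sum_kc_k.\tag{2}$$
This is the benchmark for correlated noise.

## III. Results on the Cost of Correlation

### A. Selection of Polarities

One choice of polarities must protect against all error events $d$ at once. We obtain it from the coordinate signs of a point in a convex body.

For a convex body $C\subset\mathbb R^N$, let $\ell_k(C)=|C|/|\Pi_kC|$ be its mean chord length in direction $e_k$. Steiner symmetrization $S_k$ slides each chord parallel to $e_k$ until it is centered on $\{y_k=0\}$. It preserves convexity, volume, and symmetry in the other coordinates [10]. Put $C^*=S_N\cdots S_1C$.

A convex combination of parallel chords is a segment whose length is the same combination of their lengths. Applying this at each symmetrization gives
$$\big((1-\theta)C+\theta C'\big)^*\supset(1-\theta)C^*+\theta C'^*,\qquad0\le\theta\le1.\tag{3}$$

***Lemma 1:*** Let $C\subset\mathbb R^N$ be a convex body, and let $t$ have nonnegative entries.

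1. If $t_k\le\ell_k(C)/4$ for all $k$, then $t\in C^*$.
2. If $t\in C^*$, then $C$ contains a point $y$ with $|y_k|\ge t_k$ for all $k$.

*Proof:* For $j\ne k$, a chord parallel to $e_j$ projects into a chord of $\Pi_kC$ that is at least as long. Hence $\Pi_kS_jC\subset S_j\Pi_kC$. Also $\Pi_kS_kC=\Pi_kC$. It follows that $\ell_k(C^*)\ge\ell_k(C)$.

Let $U$ be uniform on $C^*$, and let $\lambda$ denote the chord length of $C^*$ in direction $e_k$. By the Cauchy–Schwarz inequality,
$$\mathbb E|U_k|=\frac1{4|C^*|}\int_{\Pi_kC^*}\lambda^2\ \ge\ \frac{\ell_k(C^*)}4.$$
The body $C^*$ is convex and symmetric in each coordinate. It therefore contains $(\mathbb E|U_k|)_k$ and every smaller nonnegative vector. This proves 1).

For 2), undo the symmetrizations one at a time. A centered chord containing a point with $|y_k|\ge t_k$ has length at least $2t_k$. Before sliding, it therefore also contained such a point, with the same other coordinates. $\square$

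For a positive definite matrix $\Gamma$, put $q(x)=\frac12x^T\Gamma^{-1}x$ and $\omega_k=1/\Gamma_{kk}$. Define
$$B=\{y\in\mathbb R^N:\ y^Tx\le q(x)\ \text{ for all }x\in\mathbb Z^N\}.$$

***Lemma 2:*** $B$ is a convex body with $B=-B$, and $\ell_k(B)\ge\omega_k$ for every $k$.

*Proof:* Let $K=\Gamma^{-1}$. The identity
$$(y-Kx)^T\Gamma(y-Kx)-y^T\Gamma y=2\big(q(x)-y^Tx\big)$$
shows that $B$ is the Voronoi cell of the lattice $K\mathbb Z^N$ for the inner product given by $\Gamma$. Thus $B$ is a symmetric convex body whose lattice translates tile space, and $|B|=\det K$.

Let $K_{-k}$ be $K$ with row and column $k$ deleted. The constraints with $x_k=0$ place $\Pi_kB$ inside the corresponding cell for $K_{-k}$. By Cramer's rule,
$$|\Pi_kB|\le\det K_{-k}=\Gamma_{kk}\det K.\qquad\square$$

***Theorem 2:*** For every positive definite $\Gamma$ and every $\theta\in[0,1]$, there is $s\in\{-1,1\}^N$ such that
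$$q(s\circ d)\ge\frac{1+\theta}4\sum_k\omega_kd_k-\frac\theta8\sum_k\omega_k\qquad\text{for all }d\in\{0,1\}^N.\tag{4}$$

*Proof:* By Lemmas 1 and 2, $\omega/4\in B^*$. Consider also the ellipsoid
$$O=\Big\{y:\ y^T\Gamma y\le\tfrac14\sum_k\omega_k\Big\}.$$
Completing the square in $y_1$ writes $y^T\Gamma y$ as $\Gamma_{11}(y_1-\xi)^2$ plus the form of a Schur complement, where $\xi$ is linear in the other coordinates. The symmetrization $S_1$ removes $\xi$. Repeating this for each coordinate gives
$$O^*=\Big\{y:\ \sum_kp_ky_k^2\le\tfrac14\sum_k\omega_k\Big\},$$
with pivots $0<p_k\le\Gamma_{kk}$. Hence $\omega/2\in O^*$.

Let $C=(1-\theta)B+\theta O$. By (3), $(1+\theta)\omega/4\in C^*$. Lemma 1 then gives $y\in C$ with $|y_k|\ge(1+\theta)\omega_k/4$ for all $k$.

For all real vectors $x,z$,
$$z^Tx-q(x)\le\tfrac12z^T\Gamma z.\tag{5}$$
So for $x\in\mathbb Z^N$, the affine function $z\mapsto z^Tx-q(x)$ is at most $\frac18\sum_k\omega_k$ on $O$, and it is at most $0$ on $B$. Therefore $q(x)\ge y^Tx-\frac\theta8\sum_k\omega_k$. Taking $s_k=\operatorname{sign}y_k$ and $x=s\circ d$ gives (4). $\square$

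At $\theta=0$, Theorem 2 says that one choice of signs lets every subset of sensors keep at least half of its independent-noise squared distance.

### B. Neyman–Pearson Criterion

For $g\ge1$, define
$$R_{NP}(g)=\inf\frac{\mathcal E_{NP}(\Sigma,\,gE_1,\dots,gE_N)}{\mathcal E_{NP}(\Delta,\,E_1,\dots,E_N)},$$
where the infimum is over all $N$, covariances, energies and observation models of Section II. Define $R_B(g)$ in the same way from $\mathcal E_B$, with Gaussian sensing. The numbers $b_k,c_k$ always refer to the original energies $E_k$.

***Theorem 3:*** For every $g\ge1$,
$$R_{NP}(g)=\min\Big\{1,\ \frac{2+g}4\Big\}.$$

*Proof:* First let $1\le g\le2$.

*Lower bound.* Choose
$$|v_k|=\sqrt{2gc_k\Sigma_{kk}},\qquad\Gamma_{ij}=\frac{\Sigma_{ij}}{|v_i||v_j|}.\tag{6}$$
These gaps are allowed at energies $gE_k$, because $c_k\le b_k$. We have $\omega_k=2gc_k$, and $\frac12\|v\circ d\|^2=q(s\circ d)$ when $v_k=s_k|v_k|$. Take the signs from Theorem 2 with $\theta=2/g-1$. For every $d\in\{0,1\}^N$,
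$$J(v,d)\ge\sum_kc_k(1-d_k)+\sum_kc_kd_k-\frac{2-g}4\sum_kc_k=\frac{2+g}4\sum_kc_k.$$
Theorem 1 and (2) give the lower bound.

*Upper bound.* Let $N$ be even, and use Gaussian sensing with $a_k=b_k=1$. Let the channels have unit variances and a common correlation $\rho\in(0,1)$. Then
$$\|x\|^2=\frac{\sum_kx_k^2-\kappa\big(\sum_kx_k\big)^2}{1-\rho},\qquad\kappa=\frac\rho{1+(N-1)\rho}<\frac1N.$$
Any allowed $v$ has $N/2$ coordinates that are all nonnegative or all nonpositive. Let $d$ indicate them. The function $\frac12\|v\circ d\|^2$ is convex in their magnitudes, so its maximum over $[0,\sqrt{2g}]^{N/2}$ occurs at a vertex. A vertex with $m$ nonzero entries gives
$$\frac{g(m-\kappa m^2)}{1-\rho},\tag{7}$$
which increases in $m$ for $m\le N/2$. Consequently,
$$\frac{F_3}N\le\frac{F_2}N\le\frac12+\frac{g(2-\kappa N)}{4(1-\rho)}.\tag{8}$$
With $\rho=N^{-1/2}$ and $N\to\infty$, the right side tends to $(2+g)/4$.

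For $g>2$, monotonicity in the energy gives $R_{NP}(g)\ge1$. A single sensor with $a_1\le b_1$ gives equality. $\square$

The worst case is thus approached by many sensors with arbitrarily *weak* common noise. In the error event used above, that noise helps mask a group of sensors with the same polarity, while the other sensors make local errors.

### C. Bayesian Criterion

The Bayesian exponent also includes events with $d_k=-1$. To control them, we need a point of $B$ whose coordinates are bounded above in magnitude as well as below. The next lemma uses the lifting of [8], with the window $[-5,5]$ in place of $(-3,3)$, and the induction of [9].

***Lemma 3:*** Let $C\subset\mathbb R^\nu$ be a convex body with centroid $z$, and let $m\le\nu$. If $\ell_k(C)\ge24/5$ for $k=1,\dots,m$, then
$$z+\sum_{k\le m}\epsilon_ke_k\in C\qquad\text{for some }\epsilon_k\in\{\pm1,\pm3\}.$$

*Proof:* We use induction on $m$, in all dimensions at once. The case $m=0$ is clear. Let
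$$L=\{(x,\tau):\ |\tau|\le5,\ x+\tau e_m\in C\}.$$
Each $\tau$-slice is a translate of $C$. Thus $|L|=10|C|$, and $|\Pi_kL|=10|\Pi_kC|$ for $k<m$. The mean of $x$ over $L$ is $z$.

Let $\lambda(x)$ be the length of the $\tau$-chord of $L$ over $x$. It is concave on the projection of $L$. Slide each such chord so that it starts at $0$, which produces the convex body $C'=\{(x,h):0\le h\le\lambda(x)\}$ over that projection. As in Lemma 1, sliding preserves volume and does not increase projection volumes. Hence $\ell_k(C')\ge24/5$ for $k<m$. The centroid of $C'$ is $(z,\bar h)$, where $\bar h=\int\lambda^2/(20|C|)$.

On a line parallel to $e_m$ that meets $C$ in a chord of length $u$, the integral of $\lambda^2$ is
$$\psi(u)=\int_{-5}^5\int_{-5}^5(u-|\tau-\tau'|)_+\,d\tau\,d\tau'.$$
This function is convex and vanishes at $0$, so $\psi(u)/u$ is nondecreasing. For $u\le10$ it equals $10u^2-u^3/3$. By Jensen's inequality,
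$$\bar h\ge\frac{\psi(\ell_m(C))}{20\,\ell_m(C)}\ge\frac{\psi(24/5)}{96}=2.016.$$

The induction hypothesis for $C'$ gives $x=z+\sum_{k<m}\epsilon_ke_k$ with $\lambda(x)\ge\bar h>2$. A subinterval of $[-5,5]$ longer than $2$ contains one of $\pm1,\pm3$, which we take as $\epsilon_m$. $\square$

***Theorem 4:*** With Gaussian sensing:

1. $R_B(1)=3/4$.
2. $R_B(g)\le(2+g)/4<1$ for $1\le g<2$.
3. $R_B(g)=1$ for $g\ge12/5$.

*Proof:* The upper bounds follow from (8) and the single-sensor example. For the lower bounds, use the gaps (6). Checking the three values of $d_k$ shows that
$$a_k(1-d_k)^2+u\,d_k\ge c_k\qquad\text{whenever }c_k\le u\le3c_k.\tag{9}$$

For $g=1$, the average of $(s\circ c)^T\Gamma(s\circ c)$ over all signs is $\frac12\sum_kc_k$. Choose $s$ for which it is at most this average. By (5),
$$q(s\circ d)\ge\sum_kc_kd_k-\tfrac14\sum_kc_k.$$
Then (9) gives $F_3\ge\frac34\sum_kc_k$.

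For $g=12/5$, Lemma 2 gives $\ell_k(B)\ge24c_k/5$. Divide coordinate $k$ by $c_k$ and apply Lemma 3. This yields $y\in B$ with $|y_k|\in\{c_k,3c_k\}$. With $s_k=\operatorname{sign}y_k$, we have $q(s\circ d)\ge\sum_k|y_k|d_k$ for all $d\in\{-1,0,1\}^N$. Then (9) gives $F_3\ge\sum_kc_k$. Larger $g$ follows by monotonicity. $\square$

## IV. Comparison in Specific Cases

### A. Two-Sensors Case at Any SNR

***Theorem 5:*** Consider two sensors with fixed binary rules, arbitrary priors, and bivariate Gaussian reporting noise with correlation $\rho\in(-1,1)$. For at least one of the two polarities of sensor 2, the Bayes' error under optimal fusion is no larger than with independent noise of the same variances.

*Proof:* Scale the noise variances to $1$. By continuity, assume that all local output probabilities lie in $(0,1)$. Label each sensor's outputs so that output $1$ has the larger likelihood ratio. Reversing a polarity is equivalent to changing the sign of $\rho$. We may therefore assume that the reported values satisfy $m_{k1}\ge m_{k0}$ and that the correlation is $-\beta\le0$.

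For the output pair $(i,j)$, let $w_{ij}=\pi_1P(i,j|H_1)-\pi_0P(i,j|H_0)$, and let $u_{ij}$ be the conditional probability of deciding $H_1$. Then
$$P_e=\pi_1-\sum_{i,j}w_{ij}u_{ij},$$
and the sign of $w_{ij}$ is nondecreasing in each index.

With independent noise, the likelihood ratio of $Z_2$ is nondecreasing. An optimal rule therefore decides $H_1$ when $Z_2>\tau(Z_1)$, for some $\tau$ with values in $[-\infty,\infty]$.

With correlated noise, let the FC draw an independent standard normal $G$. For a constant $t$, it forms
$$T=Z_2+\beta(Z_1+G-t)=Y_2+\beta(Y_1-t)+G'.$$
Here $G'=W_2+\beta W_1+\beta G$ is standard normal and independent of $W_1$. Decide $H_1$ when $T>\tau(Z_1)$, and compare with the independent case.

1. If $w_{10}>0$, take $t=m_{10}$. Each $u_{0j}$ is unchanged. Each $u_{1j}$ can only increase, and $w_{1j}>0$.
2. If $w_{01}\le0$, take $t=m_{11}$. Each $u_{1j}$ is unchanged. Each $u_{0j}$ can only decrease, and $w_{0j}\le0$.
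3. If $w_{10}\le0<w_{01}$, exchange the roles of the sensors and use case 1.

In each case $P_e$ does not increase. Optimal fusion performs at least as well as this randomized rule. $\square$

The rise in the QDD error at $\rho=0.5$ reported in [1, Sec. IV-C] therefore cannot occur at a global optimum when both polarities are allowed. It may reflect computed designs in which the two sensors have the same polarity.

### B. General Sign Patterns

Call $\Sigma$ *unfrustrated* if there are signs $s_k$ with $s_is_j\Sigma_{ij}\le0$ for all $i\ne j$. By Harary's balance theorem [11], this holds exactly when every cycle of nonzero correlations contains an even number of positive ones. The first part of the next result is an analogue of the sign rule of [6].

***Theorem 6:*** Compare correlated and independent noise at equal energies.

1. If $\Sigma$ is unfrustrated, then $F_2\ge F_3\ge\sum_kc_k$ for all $a_k$ and $E_k$.
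2. If $\Sigma$ is frustrated and $a_k=b_k$ for all $k$, then the covariance $\Delta+\varepsilon(\Sigma-\Delta)$ gives $F_3\le F_2<\sum_kc_k$ for all sufficiently small $\varepsilon>0$.

*Proof:* Scale the channels so that $\Delta=I$.

For 1), change polarities so that all off-diagonal entries are nonpositive, and take $v_k=r_k$. For $x=v\circ d$,
$$\tfrac12\|x\|^2\ge x_+^Tx-\tfrac12x_+^T\Sigma x_+\ge\tfrac12x_+^Tx_+=\sum_{k:\,d_k=1}b_k.$$
Every other sensor contributes at least $a_k$ to $J(v,d)$.

For 2), take any allowed $v$ and write $v_k=s_k|v_k|$. Some pair $i\ne j$ has $s_is_j\Sigma_{ij}>0$. Let $d$ indicate this pair. The inverse covariance is $I-\varepsilon(\Sigma-I)+O(\varepsilon^2)$. By convexity, $\frac12\|v\circ d\|^2$ is largest at a vertex of the rectangle of allowed $(|v_i|,|v_j|)$. For small $\varepsilon$, that vertex is $(r_i,r_j)$, where the value is
$$b_i+b_j-\varepsilon|\Sigma_{ij}|r_ir_j+O(\varepsilon^2)<a_i+a_j.$$
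There are finitely many pairs, so the bound is uniform in $v$. $\square$

Three sensors already suffice for a loss. Take $a_k=b_k=1$, unit variances, and all correlations equal to $1/4$. Two sensors share a polarity, and (7) with $g=1$, $m=2$ and $\kappa=1/6$ gives $F_2\le1+16/9=25/9$. Independent noise gives $3$.

### C. Discussion and Future Work

The loss does not appear for unquantized reporting with free polarity. With Gaussian sensing, $n=1$ and $Y_k=s_kX_k$, the FC sees means $\pm\mu s$ and covariance $A=\Sigma+\operatorname{diag}(\sigma_k^2)$. The average of $s^TA^{-1}s$ over signs is $\operatorname{tr}A^{-1}\ge\sum_k1/A_{kk}$, so some polarity does at least as well as independent noise. Correlation can reduce the gain of optimized rules over this baseline.

Three questions remain open.

- Theorem 4 places the Bayesian energy factor in $[2,12/5]$, and we do not know its exact value.
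- Theorem 2 proves that good polarities exist but gives no polynomial-time method for finding them.
- Our limit takes high SNR at fixed $N$. It does not settle the worst-case cost for many sensors at a fixed moderate SNR.

## V. Conclusion

Correlated Gaussian reporting noise can degrade an optimally designed network of three or more sensors, but the cost at high SNR is bounded over all network sizes and covariances. Under the NP criterion, it is at most a quarter of the exponent or a factor of two in energy. Both bounds are sharp, and binary QDD with suitable polarities suffices to approach the guaranteed exponents. Under the Bayesian criterion with Gaussian sensing, the quarter remains sharp and an energy factor of $12/5$ always removes the loss.
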